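# On the efficiency of common money tolls in networks with a given number of user classes and elastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** With elastic demand and several values of time (VOT), link tolls that are the same for all users cannot in general maximise economic benefit in time units. We ask whether the number $K$ of user classes by itself limits the loss, however far apart their VOTs may be. For convex travel times it does. The best non-negative common tolls then secure, in the worst case, a share $1/(K\ln K+K\ln\ln K+O(K))$ of the optimal total benefit. Tolls proportional to link delay, at one rate for the whole network, are enough to obtain such a share. For BPR travel times of integer power $p$, the worst share tends to exactly $1/c_K$ as $p\to\infty$, where $c_1=1$ and $c_K=c_{K-1}+1+\ln c_K$ with $c_K\ge1$. If travel times are only assumed to be increasing, no positive share can be guaranteed, even with two classes.

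## 1. Introduction

Models used to appraise road pricing usually divide travellers into a few classes, each with its own VOT. A toll collector cannot see these classes, so all users of a link must pay the same amount. With fixed demand, such common tolls can still minimise total travel time (Cole *et al.*, 2003; Fleischer *et al.*, 2004; Karakostas and Kolliopoulos, 2004; Yang and Huang, 2004). Clark *et al.* (2009) showed that with elastic demand, apart from special cases, no common money tolls support the time system optimum (TSO). They found the loss to be small in two examples with two classes, and asked for general bounds.

Several neighbouring questions have been studied. Han and Yang (2008) and Yang *et al.* (2010) bound the inefficiency of a given toll scheme. Guo and Yang (2009) bound the gap between the time and money optima under fixed demand. Karakostas and Kolliopoulos (2009) treat heterogeneous users with elastic demand, but aim at total latency rather than benefit. Brown and Marden (2017) and Meir and Parkes (2018) bound total latency under fixed demand in terms of the users' sensitivities to tolls. For elastic demand, we know of no earlier guarantee on benefit that is independent of the network, the demand and the VOTs.

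In this paper we ask what can be guaranteed from the number of classes alone. A natural guess is a share $1/K$, since some class contributes that much of the optimal benefit and the tolls could be designed for it. However, tolls designed for one class barely deter classes with much higher VOTs, who take up the road space that has been freed. We show that the guess is wrong. For convex travel times the worst share is asymptotic to $1/(K\ln K)$. In the limit of steep BPR (Bureau of Public Roads) functions we find it exactly for every $K$; with two classes it is $1/3.146\ldots$. For arbitrary increasing travel times it is zero. Throughout, tolls are non-negative and shares refer to total benefit, not to the gain over the untolled equilibrium.

Some of the ingredients are borrowed. For BPR functions our tolls are scaled marginal cost tolls, which Brown and Marden (2017) study in the affine case. Drawing a price at random over many scales is familiar from revenue maximisation (Balcan *et al.*, 2008), and we treat delay as a wasted payment in the manner of Hartline and Roughgarden (2008). The number $3.146\ldots$ also arises from a similar logarithmic estimate in Fei's (2022) bound for bilateral trade. Our worst networks are random graph coverings (Amit and Linial, 2002).

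Section 2 gives the model and summarises the results. Section 3 constructs the tolls. Section 4 constructs networks in which all common tolls perform badly, and Section 5 concludes.

## 2. The Multiple User Class Tolling Problem

Consider a finite directed network with links $a$ and origin-destination (OD) pairs $w$. Every path joining an OD pair may be used, and every link may be tolled. The classes $k=1,\dots,K$ have VOTs $\beta_1>\dots>\beta_K>0$. Non-negative path flows $f_r^k$ determine the demands $q_w^k$, the class link flows $v_a^k$ and the aggregate flows $v_a=\sum_k v_a^k$.

Each travel time $t_a(v_a)$ is non-negative, continuous and strictly increasing. Each inverse demand function $g_w^k$ is in time units. It is continuous and strictly decreasing on $[0,\infty)$, with $\lim_{q\to\infty}g_w^k(q)\le0$.

Given common money tolls $\tau_a\ge0$, a flow is a user equilibrium (UE) if, for every class $k$ and every path $r$ joining an OD pair $w$,

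$$\sum_{a\in r}\Big(t_a(v_a)+\frac{\tau_a}{\beta_k}\Big)\ \ge\ g_w^k(q_w^k),\qquad\text{with equality if } f_r^k>0. \tag{1}$$

These are the optimality conditions of a convex program. A UE exists, and its aggregate link flows and class demands are unique (see Clark *et al.*, 2009).

### 2.1. The benchmark

The economic benefit of a flow, in time units, is

$$\mathrm{EB}=\sum_{k,w}\int_0^{q_w^k}g_w^k(q)\,dq-\sum_a v_at_a(v_a). \tag{2}$$

Write $\mathrm{EB}(\tau)$ for its value at the tolled UE, and $\mathrm{EB}^*$ for its maximum over all flows, which is the TSO value. We assume $\mathrm{EB}^*>0$. The *attainable share* of the network is $\sup_{\tau\ge0}\mathrm{EB}(\tau)/\mathrm{EB}^*$.

The *delay* on a link is $d_a(v)=t_a(v)-t_a(0)$. We say that the network has *order* $p>0$ if

$$\int_0^v d_a(s)\,ds\le\frac{v\,d_a(v)}{p+1}\qquad\text{for all } a \text{ and all } v\ge0. \tag{3}$$

Convex travel times have order 1. BPR functions, whose delay is a multiple of $v^p$, have order $p$ and hence every smaller order.

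### 2.2. Summary of the bounds

For $\gamma\ge1$, define $c_0(\gamma)=0$ and

$$c_j(\gamma)=c_{j-1}(\gamma)+1+\ln\big(\gamma\,c_j(\gamma)\big),\qquad c_j(\gamma)\ge1. \tag{4}$$

The function $c-\ln c$ is an increasing bijection of $[1,\infty)$. So these numbers are well defined, increasing in $j$ and continuous in $\gamma$. The appendix shows that, for fixed $\gamma$,

$$c_K(\gamma)=K\ln K+K\ln\ln K+O(K). \tag{5}$$

We will prove that the worst attainable share over networks of order $p$ lies between $1/c_K(1+1/p)$ and $1/c_K(1)$. Table 1 gives some values.

TABLE 1. Reciprocals of the bounds on the worst attainable share.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|
| Guarantee for convex travel times, $c_K(2)$ | 6.20 | 10.21 | 14.59 | 19.24 |
| Guarantee for order 4, $c_K(5/4)$ | 4.57 | 7.85 | 11.52 | 15.48 |
| Exact limit for steep BPR functions, $c_K(1)$ | 3.15 | 5.93 | 9.14 | 12.68 |

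## 3. Existence of Common Money Tolls with a Guaranteed Share

In this section the network has order $p$. We put $\gamma=1+1/p$ and $c_j=c_j(\gamma)$, so that $c_j>1$ for $j\ge1$.

### 3.1. Tolls proportional to delay

Suppose that each unit of delay is charged at a money rate $e^{-\lambda}$, where $\lambda$ is real. For class $k$, delay then makes up the fraction

$$\theta_k(\lambda)=\frac{\beta_k}{\beta_k+e^{-\lambda}}$$

of the combined cost of delay and toll. Set $\theta_0=1$ and $\theta_{K+1}=0$. Then $\theta_0>\theta_1>\dots>\theta_{K+1}$, and $\theta_k'=\theta_k(1-\theta_k)$ for every $k$.

Let $u_k=\sum_w\int_0^{q_w^k}g_w^k-\sum_at_a(0)v_a^k$ be the benefit of class $k$ net of free flow time. Consider the concave program

$$M(\lambda)=\max_{f\ge0}\ \Big\{\sum_k\theta_k(\lambda)u_k-\sum_a\int_0^{v_a}d_a(s)\,ds\Big\}. \tag{6}$$

The maximum is attained for any positive weights, since benefits grow sublinearly and the integrals of delay grow at least linearly. By strict concavity the optimal aggregate flows and demands are unique, and they therefore vary continuously with $\lambda$. Let $\mathrm{EB}_\lambda$ be the benefit (2) of a maximiser.

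**Lemma 1.** *A maximiser of (6) is a UE for the common tolls $\tau_a=e^{-\lambda}d_a(v_a)$. It satisfies*

$$u_k\ge0,\qquad \sum_k(1-\theta_k)u_k\le \mathrm{EB}_\lambda,\qquad \sum_k\theta_ku_k\le\gamma M. \tag{7}$$

*Proof.* The optimality condition for $f_r^k$, divided by $\theta_k$, is

$$\sum_{a\in r}\big(t_a(0)+d_a(v_a)/\theta_k\big)\ge g_w^k(q_w^k),$$

with equality if $f_r^k>0$. This is (1), because $1/\theta_k=1+e^{-\lambda}/\beta_k$.

Multiply by $f_r^k$, sum over paths, and use $\int_0^qg\ge qg(q)$. This gives $\theta_ku_k\ge\sum_av_a^kd_a(v_a)\ge0$, and hence $\sum_av_ad_a(v_a)\le\sum_k\theta_ku_k$. The second inequality in (7) follows because $\mathrm{EB}_\lambda=\sum_ku_k-\sum_av_ad_a(v_a)$. By (3), the term subtracted in (6) is at most $\sum_k\theta_ku_k/(p+1)$, which gives the third. □

The number of classes now enters through a single fact: no user has a VOT strictly between $\beta_{j+1}$ and $\beta_j$.

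**Lemma 2.** *The function $M$ is locally Lipschitz, with $\lim_{\lambda\to-\infty}M=0$ and $\liminf_{\lambda\to\infty}M\ge\mathrm{EB}^*$. For almost every $\lambda$ and each $j=0,\dots,K$,*

$$M'\le\gamma(1-\theta_j)(1-\theta_{j+1})\,M+\theta_j\theta_{j+1}\,\mathrm{EB}_\lambda. \tag{8}$$

*Proof.* The maximum in (6) is a finite convex function of the positive weights, so $M$ is locally Lipschitz. By (7),

$$0\le M\le\sum_k\theta_ku_k\le\frac{\theta_1}{1-\theta_1}\,\mathrm{EB}^*,$$

which gives the first limit. For the second, insert the TSO flow in (6) and use $\int_0^vd_a\le vd_a(v)$.

If a maximiser is held fixed while $\lambda$ varies, its objective value touches $M$ from below. So $M'=\sum_k\theta_k(1-\theta_k)u_k$ wherever $M$ is differentiable. For each class $k$,

$$\theta_k(1-\theta_j)(1-\theta_{j+1})+(1-\theta_k)\theta_j\theta_{j+1}-\theta_k(1-\theta_k)=(\theta_k-\theta_j)(\theta_k-\theta_{j+1})\ge0.$$

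Multiply by $u_k\ge0$, sum over $k$ and apply (7). □

### 3.2. Choosing the rate

We use each of the inequalities (8) on its own interval. For $1\le j\le K$ define $\lambda_j$ by

$$\theta_j(\lambda_j)=1-\frac1{\gamma c_j},$$

and put $\lambda_0=-\infty$ and $\lambda_{K+1}=\infty$. These points increase with $j$, since $\theta_{j+1}<\theta_j$ and $c_{j+1}>c_j$. Between $\lambda_j$ and $\lambda_{j+1}$, let

$$\alpha=\gamma(1-\theta_j)(1-\theta_{j+1}),\qquad\sigma=\theta_j\theta_{j+1}.$$

Both functions are integrable on the real line. Define

$$\nu(\lambda)=\sigma(\lambda)\exp\Big(\int_\lambda^\infty\alpha\Big).$$

**Lemma 3.** $\int_{-\infty}^{\infty}\nu\le c_K$.

*Proof.* Let $Y(\lambda)=\int_{-\infty}^\lambda\sigma(s)\exp(\int_s^\lambda\alpha)\,ds$. Then $Y'=\alpha Y+\sigma\ge0$ and $Y(\infty)=\int\nu$. Up to $\lambda_1$ we have $Y'=\theta_1$, so $Y=-\ln(1-\theta_1)$ and

$$Y(\lambda_1)=\ln(\gamma c_1)=c_1-1.$$

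In particular $Y\ge\ln\gamma\ge1-1/\gamma$ from $\lambda_1$ onwards.

Fix $j\ge1$. On $[\lambda_j,\lambda_{j+1})$ write $\xi=\theta_j$ and $\zeta=\theta_{j+1}$, and consider $F=Y\xi^{-\gamma}+\ln(1-\zeta)$. Then

$$F'=\zeta\,\xi^{-\gamma}\big[\xi-\gamma Y(1-\xi)-\xi^\gamma\big]\le\zeta\,\xi^{-\gamma}\big[1-\gamma(1-\xi)-\xi^\gamma\big]\le0.$$

The first inequality uses $\gamma Y\ge\gamma-1$, and the second is Bernoulli's inequality.

Suppose that $Y(\lambda_j)\le c_j-1$. Bernoulli's inequality also gives $\xi(\lambda_j)^\gamma\ge1-1/c_j$, so $F(\lambda_j)\le c_j$. Hence $Y\le c_j-\ln(1-\zeta)$ throughout the interval. For $j<K$ this yields

$$Y(\lambda_{j+1})\le c_j+\ln(\gamma c_{j+1})=c_{j+1}-1,$$

and the induction continues. For $j=K$ we have $\zeta=0$, so $Y(\infty)\le c_K$. □

**Proposition 1.** *In any network of order $p$ with $K$ classes, there is a rate $e^{-\lambda}$ at which the common tolls of Lemma 1 give*

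$$\mathrm{EB}_\lambda\ge\frac{\mathrm{EB}^*}{c_K(1+1/p)}.$$

*The same bound holds in expectation if $\lambda$ is drawn with density proportional to $\nu$. This density depends only on $p$ and the VOTs.*

*Proof.* By (8), the derivative of $M(\lambda)\exp(\int_\lambda^\infty\alpha)$ is at most $\nu(\lambda)\,\mathrm{EB}_\lambda$ almost everywhere. Integrating, and using the limits in Lemma 2, gives $\mathrm{EB}^*\le\int\nu(\lambda)\,\mathrm{EB}_\lambda\,d\lambda$. Lemma 3 now gives the bound in expectation, and some $\lambda$ does at least as well as the mean. □

## 4. Limits on All Common Money Tolls

A planner who knows the network could set each toll separately. We show that this does not improve the worst case beyond $1/c_K(1)$.

The difficulty is that a link used by only one class lets the planner price that class separately. We therefore build networks in which any tolls that noticeably affect one class exclude almost all users of lower VOT.

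### 4.1. From patterns to networks

A *pattern* consists of a finite set $E$ of link types, positive rational numbers $b_{ke}$, continuous strictly increasing functions $\ell_e$ with $\ell_e(0)=0$, and a number $Q>0$. Informally, a unit of class $k$ travel is worth 1 and places a load $b_{ke}$ on type $e$. For $x\in[0,Q]^K$, define the loads, unit delays and benefit by

$$y_e=\sum_kb_{ke}x_k,\qquad D_k=\sum_eb_{ke}\ell_e(y_e),$$

$$\Psi(x)=\sum_kx_k(1-D_k)=\sum_kx_k-\sum_ey_e\ell_e(y_e).$$

Call $x$ *reachable* if there is a class $j$, the *pivot*, such that:

- $x_k=0$ for every $k>j$;
- for every $k<j$, $D_k<1$ implies $x_k=Q$, and $D_k>1$ implies $x_k=0$.

Thus the pivot may be set at will, classes of lower VOT are absent, and classes of higher VOT behave as if untolled. Let $\Psi^*$ be the maximum of $\Psi$, and let $\Psi^\circ$ be its supremum over reachable points. Since $x=0$ is reachable, $\Psi^\circ\ge0$.

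We need the following graphs, whose existence is proved in the appendix.

**Lemma 4.** *Let $\varepsilon,\eta>0$ and a positive integer $\Lambda$ be given. There are integers $n,R$ and a directed graph on $n$ nodes, in which every node has $R$ incoming and $R$ outgoing links of each type, with the following properties.*

*(i) For all functions $\phi,\psi$ from the nodes to $[-1,1]$, with $\phi$ of mean zero, the mean of $\phi(\mathrm{tail}\,a)\,\psi(\mathrm{head}\,a)$ over the links of any one type is at most $\eta$ in absolute value.*

*(ii) All but at most $\varepsilon n$ nodes are good. A node is good if distinct walks from it with at most $\Lambda$ links end at distinct nodes.*

**Lemma 5.** *Take a pattern with $\Psi^*>0$, and any $\delta>0$. There is a network with $K$ classes, in which every travel time is one of the functions $1+\ell_e$, whose attainable share is at most $\Psi^\circ/\Psi^*+\delta$.*

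*Proof.* We build a network for each small $\varepsilon>0$ and then let $\varepsilon\to0$.

*Construction.* Put $L_0=1$. Choose integers $N_1,\dots,N_K$ in turn, so large that

$$N_kb_{ke}\text{ is an integer at least } 6L_{k-1}^2/\varepsilon^3\text{ for all }e,\qquad L_k:=N_k\sum_eb_{ke}>L_{k-1}.$$

Set

$$\eta=\frac{\varepsilon^3}{2L_K^2},\qquad\Lambda=\max_k(L_k+N_k),\qquad\beta_k=(\Lambda/\varepsilon)^{K-k}.$$

Take the graph of Lemma 4, and give links of type $e$ the travel time $1+\ell_e$.

For each class $k$, fix a sequence of $L_k$ types in which $e$ appears $N_kb_{ke}$ times. Let $P_k$ be the set of walks that follow this sequence, and put $s_k=Rn/(N_k|P_k|)$. Let $g$ be the piecewise linear function through $(0,1)$, $(Q-\varepsilon,1-\varepsilon)$ and $(Q,0)$, continued linearly beyond $Q$.

Each $r\in P_k$ that starts at a good node is a simple path. Its ends form an OD pair, on which class $k$ has inverse demand

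$$L_k+N_k\,g(q/s_k).$$

The other classes have inverse demand $-q$ on this pair and never travel on it. By (ii), different walks give different OD pairs.

*Mixing.* Let $r$ be uniform on $P_k$. Each of its links is then uniform among the links of the relevant type. Let $\phi$ be a function of mean zero from the links of type $e$ to $[-1,1]$, and let $\bar\phi(r)$ be its average over the type $e$ positions of $r$. We claim that

$$\mathbb E\,\bar\phi(r)^2\le\frac{3}{N_kb_{ke}}+\eta\le\frac{\varepsilon^3}{L_{k-1}^2}. \tag{9}$$

Expand the square. Equal or adjacent positions contribute at most the first term. For two positions further apart, condition on a link lying between them. By the Markov property, the conditional expectation of the product is a function of that link's tail times a function of its head. Both functions have mean zero and values in $[-1,1]$, so (i) bounds the expectation by $\eta$. This proves (9).

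*Link flows.* Take any tolls $\tau\ge0$ and a UE. No trip is worth more than $\Lambda$, and every link takes at least one unit of time. By (ii), each OD pair therefore uses only its own path $r$. Write its flow as $s_kx_r$. Then $x_r\le Q$, because the path costs at least $L_k$. Set $x_r=0$ for walks from nodes that are not good, and let $x_k$ be the mean of $x_r$ over $P_k$.

For any function $\phi$ on the links of type $e$, the choice of $s_k$ gives

$$\mathbb E_a[\phi(a)v_a^k]=b_{ke}\,\mathbb E_r[x_r\bar\phi(r)], \tag{10}$$

where $a$ is uniform among those links. Taking $\phi$ constant shows that $v_a^k$ has mean $b_{ke}x_k$. Taking the indicator of one link shows that $v_a^k\le b_{ke}Q$.

Now take $\phi(a)=(v_a^k-b_{ke}x_k)/(b_{ke}Q)$. Equations (9) and (10) give $\mathbb E_a\phi^2\le\mathbb E_r|\bar\phi|\le\varepsilon^{3/2}$. So the flows on links of type $e$ are uniformly bounded, and their mean square distance from $y_e$ tends to zero, uniformly in $\tau$.

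The free flow times cancel the constants $L_k$ in the inverse demands. Since $g\le1$, it follows that

$$\frac{\mathrm{EB}(\tau)}{Rn}=\sum_k\mathbb E_{r\in P_k}\!\int_0^{x_r}\!g\ -\ \sum_e\mathbb E_a\big[v_a\ell_e(v_a)\big]\ \le\ \Psi(x)+o(1). \tag{11}$$

For comparison, take a maximiser $x^*$ of $\Psi$, and put $x_r=x_k^*$ on every path of $P_k$ from a good node. By (10), no link flow exceeds the corresponding load of $x^*$. The same expression for the benefit then gives

$$\mathrm{EB}^*/(Rn)\ge\Psi^*-o(1). \tag{12}$$

*The pivot.* Call a link *closed to class $k$* if $\tau_a>\Lambda\beta_k$. That class does not use such a link. Let $\pi_k$ be the largest fraction of the links of any one type that are closed to class $k$, so that $\pi_1\le\dots\le\pi_K$. Let $j$ be the least $k<K$ with $\pi_{k+1}>\varepsilon/L_k$, and let $j=K$ if there is none.

For $k>j$ we have $\pi_k>\varepsilon/L_{k-1}$. On a type that attains $\pi_k$, let $\phi$ be $\pi_k$ minus the indicator of the closed links. A walk that avoids closed links has $\bar\phi=\pi_k$. By (9), at most a fraction $\varepsilon$ of $P_k$ does so. Hence $x_k\le\varepsilon Q$.

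For $k<j$ we have $L_k\pi_{k+1}\le\varepsilon$. So all but a fraction $\varepsilon$ of $P_k$ avoid the links closed to class $k+1$. Every link of these walks has $\tau_a/\beta_k\le\Lambda\beta_{k+1}/\beta_k=\varepsilon$. Write the generalised cost of $r$ as $L_k+N_k\omega_r$. The ratio $L_k/N_k$ is fixed and the link flows concentrate at the loads $y_e$, so $\omega_r-D_k(x)\to0$ in probability.

Finally, take any sequence $\varepsilon\to0$, with any tolls. Pass to a subsequence on which $j$ is constant and $x$ converges, and let $k<j$. If $D_k<1$ in the limit, (1) gives $g(x_r)\le\omega_r<1-\varepsilon$ for a fraction $1-o(1)$ of $P_k$, so $x_k\to Q$. If $D_k>1$ in the limit, (1) gives $x_r=0$ for a fraction $1-o(1)$, so $x_k\to0$.

Every such limit is therefore reachable. By (11) and (12), the attainable share is at most $\Psi^\circ/\Psi^*+o(1)$. □

### 4.2. A worst pattern

In this subsection $c_j=c_j(1)$, so $c_1=1$. The pattern is designed so that, as the pivot's flow $x_j$ grows, competition from higher VOTs holds its surplus per trip down to about $1/x_j$.

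Fix a rational $h>1$. Let $Q=c_K+1$, and let $Z=\{1,h,\dots,h^I\}$ with $h^I\ge Q$. We arrange the types in *levels*, each type corresponding to a constraint $\sum_kb^0_{ke}x_k\le C_e$. Level 1 has the single constraint $x_1\le1$. For $2\le j\le K$, level $j$ has the constraints

$$x_1+\dots+x_{j-1}+\Big(1-\frac1z\Big)x_j\le c_{j-1}+\ln z,\qquad z\in Z. \tag{13}$$

Every capacity $C_e$ is at least 1. For a positive integer $p$, the pattern has

$$b_{ke}=b^0_{ke}+1/p,\qquad\ell_e(y)=(y/C_e)^p.$$

**Lemma 6.** *For these patterns, $\liminf_{p\to\infty}\Psi^*\ge c_K$ and $\limsup_{p\to\infty}\Psi^\circ\le h$.*

*Proof.* A flow $c_j$ of class $j$ alone satisfies every constraint. At lower levels its load is zero, and at higher levels the capacities are at least $c_j$. At its own level the claim is clear for $j=1$. For $j\ge2$, the inequality $c_j/z\ge1+\ln(c_j/z)$ gives

$$(1-1/z)c_j\le c_j-1-\ln c_j+\ln z=c_{j-1}+\ln z.$$

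Any smaller flow of class $j$ alone satisfies every constraint strictly. For such a flow of class $K$ the delays vanish as $p\to\infty$, which proves the first claim.

For the second claim, take reachable points with $\Psi\ge0$ along any sequence $p\to\infty$. Then $\sum_ey_e\ell_e(y_e)\le KQ$, so the delays $\ell_e(y_e)$ are bounded. Pass to a subsequence with a fixed pivot $j$, on which $x$ converges and $\ell_e(y_e)\to\mu_e$. In the limit,

$$y_e=\sum_kb^0_{ke}x_k\le C_e,\qquad\mu_e=0\ \text{ unless }\ y_e=C_e,\qquad D_k=\sum_eb^0_{ke}\mu_e.$$

For $k<j$, (13) with $z=1$ gives $x_k<Q$. Hence $D_k\ge1$, with equality if $x_k>0$. The benefit therefore tends to $x_j(1-D_j)$. If $x_j\le h$, as is always the case when $j=1$, we are done. Assume that $x_j>h$.

We first show that there is no delay below level $j$. Put $s=x_1+\dots+x_{j-1}$. By (13) with $z=h$,

$$s<c_{j-1}+\ln h-(h-1)\le c_{j-1}.$$

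Reassign all of $s$ to class $j-1$, and call the resulting loads $\tilde y_e$. At levels $j$ and above they equal $y_e$. Below level $j$ they are strictly less than $C_e$, by the first paragraph. Moreover,

$$\sum_e\mu_e\tilde y_e=sD_{j-1}+x_jD_j\ge s+x_jD_j=\sum_e\mu_ey_e.$$

Since $y_e=C_e$ wherever $\mu_e>0$, this forces $\mu_e=0$ below level $j$.

Next, suppose that the level $j$ constraint with parameter $z$ is tight. If $hz\in Z$, comparison with the constraint for $hz$ gives $(x_j/z)(1-1/h)\le\ln h\le h-1$, so $x_j/z\le h$. If $z=h^I$, the same conclusion follows from $x_j\le Q$.

Thus every type with $\mu_e>0$ has $b^0_{j-1,e}=1$ and $b^0_{je}\ge1-h/x_j$. Consequently

$$D_j\ge(1-h/x_j)D_{j-1}\ge1-h/x_j,$$

and $x_j(1-D_j)\le h$. □

We can now state the main result.

**Proposition 2.** *Let $K\ge2$.*

*(a) For each $\delta>0$ and every sufficiently large integer $p$, there is a network with $K$ classes and travel times $1+(v/C_a)^p$ in which all non-negative common tolls satisfy*

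$$\mathrm{EB}(\tau)\le\Big(\frac1{c_K(1)}+\delta\Big)\mathrm{EB}^*.$$

*(b) The infimum of the attainable share over $K$-class networks with BPR travel times of integer power $p$ tends to $1/c_K(1)$ as $p\to\infty$.*

*(c) The infimum over $K$-class networks with convex travel times lies between $1/c_K(2)$ and $1/c_K(1)$. It therefore equals $1/(K\ln K+K\ln\ln K+O(K))$.*

*Proof.* For (a), take $h$ close to 1 in Lemma 6 and apply Lemma 5. Part (b) follows from (a), Proposition 1 and the continuity of $c_K(\gamma)$. Part (c) follows from (a), Proposition 1 with $p=1$, and (5). □

### 4.3. Two examples with two classes

The shape of the travel time functions matters. The first example shows that the limit $1/c_2(1)$ cannot be guaranteed for all convex functions. The second shows that Proposition 1 needs some hypothesis such as (3).

**Proposition 3.** *For every $\delta>0$ there are networks with two classes of each of the following kinds.*

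*(a) The travel times are convex and the attainable share is at most $1/4+\delta$.*

*(b) Every link has travel time $2-\exp(-v)$ and the attainable share is at most $\delta$.*

*Proof.* By Lemma 5 it is enough to give patterns.

(a) Take $Q=5$ and two types. The first has coefficients $(1,1)$ for the two classes and delay $(y/4)^p$. The second has coefficients $(1,1/p)$ and delay $y/4$. Class 2 alone shows that $\liminf_{p\to\infty}\Psi^*\ge4$.

Take a limit of reachable points as in Lemma 6, and let $\mu$ be the limiting delay of the first type. Then $x_1+x_2\le4$, $D_1=\mu+x_1/4$ and $D_2=\mu$. With pivot 1, the benefit is at most $x_1(1-x_1/4)\le1$. With pivot 2, class 1 contributes nothing and $D_1\ge1$, so $\mu\ge1-x_1/4\ge x_2/4$. The benefit is then at most $x_2(1-x_2/4)\le1$.

(b) Take types $i=1,\dots,m$, each with delay $1-\exp(-y)$. Let

$$b_{1i}=\frac{2^i}{2^{m+1}-2},\qquad b_{2i}=\frac1m,\qquad Q=2^{m+1}.$$

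The coefficients of each class sum to 1. So $D_1<1$ always, and

$$\Psi(x)=\sum_iy_i\exp(-y_i)\le\sum_i\min(y_i,1/y_i).$$

The point $x=(0,m)$ gives $\Psi^*\ge m\exp(-1)$. With pivot 1, the loads are all zero or form a geometric sequence of ratio 2, so $\Psi\le4$. With pivot 2 we have $x_1=Q$, so $y_i\ge2^i$ and $\Psi\le1$. Hence $\Psi^\circ/\Psi^*<11/m$, and $m$ is arbitrary. □

## 5. Conclusions and Further Work

When travel times are convex, the number of user classes alone limits how far common money tolls must fall short of the TSO. The worst share is asymptotic to $1/(K\ln K)$. A charge on delay at one rate, drawn at random without knowledge of the network or the demand, achieves this in expectation. In the limit of steep BPR functions, its guarantee is exactly that of the best non-negative link tolls chosen with full information.

These are worst case statements. The networks of Section 4 are very large and have widely separated VOTs, so they do not conflict with the small losses found by Clark *et al.* (2009). They also rely on tolls being non-negative.

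For convex travel times and a given $K$, we have not determined the worst share exactly. With two classes it lies between $1/6.20$ and $1/4$. The power in Proposition 2(a) is allowed to grow with $K$, and it remains to be seen whether the logarithm disappears for a fixed BPR power or for simple network layouts.

## Appendix: Auxiliary Results

*Proof of Lemma 4.* Fix an integer $R\ge12/\eta^2$. For each type, draw $R$ uniform permutations of the $n$ nodes, all independently, and join each node to its images. We show that both properties hold with probability tending to 1 as $n\to\infty$.

For (i), we bound the covariance of $\phi(\mathrm{tail}\,a)$ and $\psi(\mathrm{head}\,a)$ for all $\phi,\psi$ with values in $[-1,1]$. The covariance is bilinear, so it suffices to take $\phi=2\cdot\mathbf 1_S-1$ and $\psi=2\cdot\mathbf 1_T-1$ for node sets $S,T$. It then equals $4(X-\mathbb EX)/(Rn)$, where $X$ counts the links of the given type from $S$ to $T$.

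The variable $X$ is a sum of $R$ independent hypergeometric variables. Hoeffding (1963) shows that a hypergeometric variable $H$ with sample size at most $n$ satisfies $\mathbb E\exp(s(H-\mathbb EH))\le\exp(s^2n/8)$ for all real $s$. So the covariance exceeds $\eta$ in absolute value with probability at most

$$2\exp(-\eta^2Rn/8)\le2\exp(-3n/2).$$

There are $|E|\,4^n$ choices of type, $S$ and $T$. Since $4<\exp(3/2)$, the union bound proves (i).

For (ii), fix a node and reveal, one at a time, the links on walks from it of length at most $\Lambda$. At most $J=\sum_{i=0}^{\Lambda}(R|E|)^i$ nodes and at most $J$ links are met. Each new link leads to a node already seen with conditional probability at most $J/(n-J)$. If this never happens, the node is good. So the expected fraction of nodes that are not good is at most $J^2/(n-J)$, which tends to zero. Markov's inequality gives (ii). □

*Proof of (5).* Write $c_j=c_j(\gamma)$. Summing (4) gives

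$$c_K=K(1+\ln\gamma)+\sum_{j=1}^K\ln c_j.$$

Since $c_j\ge j$, we have $c_K\ge K+\ln K!\ge K\ln K$. Substituting this bound for each $j\ge3$ gives

$$c_K\ge K\ln K+\sum_{j=3}^K\ln\ln j=K\ln K+K\ln\ln K-O(K).$$

In the other direction, $c_j\le c_K$ shows that $y=c_K/K$ satisfies $y\le1+\ln\gamma+\ln K+\ln y$. As $\ln y\le y/2$, this first gives $y=O(\ln K)$, and then $y\le\ln K+\ln\ln K+O(1)$. □
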